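# An accelerated entropy method for emission tomography and other large-scale positive convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a first-order method for minimizing, over the standard simplex in $\mathbf R^n$, a convex $C^2$ function $F$ which satisfies $F(sx)=F(x)-\ln s$ and has an entrywise nonnegative Hessian. The normalized negative log-likelihood of emission tomography and the $D$-optimal design criterion are of this type. The method finds a certified $\epsilon$-solution in $O((\epsilon^{-1/2}+\ln\ln n)\ln(n/\epsilon))$ oracle calls, with $O(n)$ additional operations per call. This bound involves no Lipschitz constant or other characteristic of the data; the corresponding bound for the EM algorithm is $\epsilon^{-1}\ln n$. When $n$ is at least of order $\epsilon^{-1/2}$, no deterministic black-box method does better on this class by more than logarithmic factors. The same complexity bound holds for the capacity of a discrete memoryless channel. A variant of the method solves pure covering and packing linear programs with an $M\times n$ matrix to relative accuracy $\epsilon$ in $O(\epsilon^{-1}\ln^3(2Mn/\epsilon))$ matrix-vector multiplications, whatever the size of the entries. All bounds refer to exact real arithmetic.

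## 1 Introduction

A method intended for very large convex programs should have cheap iterations, and their number should grow at most logarithmically with the dimension. The Non-Euclidean Restricted Memory Level method of Ben-Tal and Nemirovski [7] has both properties for Lipschitz continuous objectives on the simplex $\Delta_n$. Its largest test problems, like those of its predecessor [6], come from Positron Emission Tomography:

$$\min_{x\in\Delta_n}\Big\{F(x)=-\sum_{i=1}^M p_i\ln (Qx)_i\Big\}.\tag{1}$$

Here $Q$ is a nonnegative matrix without zero rows, and $p_i>0$ are the observed counts, normalized to have sum 1. Maximum likelihood estimation of mixture weights and the choice of a log-optimal portfolio [11] lead to the same problem.

Problem (1) is not covered by the nearly dimension-independent guarantees of [7]. In general, neither $F$ nor its gradient is Lipschitz continuous. The theory of semi-bounded mappings in [7, Section 4] does apply, but with constants polynomial in $M$ and $n$ (see footnote 7 there). The best published data-independent and nearly dimension-independent guarantee known to us is that of the EM algorithm [22], which needs $\epsilon^{-1}\ln n$ iterations to find an $\epsilon$-solution ([24]; see also [9]).

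In this paper we replace $\epsilon^{-1}$ by $\epsilon^{-1/2}$, using what we call the *Cushioned Accelerated Entropy* (CAE) method. For $n\ge3$ and $0<\epsilon\le1$, let

$$\mathcal N(n,\epsilon)=\big(\epsilon^{-1/2}+\ln\ln n\big)\ln(n/\epsilon).\tag{2}$$

Our results are as follows; $O(1)$ always denotes a positive absolute constant.

**A.** For all $Q$ and $p$, CAE finds an $\epsilon$-solution to (1), and a lower bound certifying this accuracy, in $O(1)\mathcal N(n,\epsilon)$ evaluations of $F$ and $\nabla F$. The method is a black-box one. The bound holds for every convex $C^2$ function on the positive orthant which satisfies $F(sx)=F(x)-\ln s$ and has an entrywise nonnegative Hessian. This class also contains $D$-optimal design.

**B.** On this class, every deterministic method with $N$ oracle calls has worst-case inaccuracy at least $O(1)/(N^2\ln(N+1))$, provided that $n\ge4(N+1)$. On the tomography problems themselves, we prove the lower bound $1/(128N^2)$, with $n=8N$, for methods which treat the coordinates symmetrically.

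**C.** The capacity of a discrete memoryless channel with $n$ inputs can be approximated within $\epsilon$ in $O(1)\mathcal N(n,\epsilon)$ multiplications by the channel matrix and its transpose.

**D.** A covering linear program with a nonnegative $M\times n$ matrix, and its packing dual, can be solved to relative accuracy $\epsilon$ in $O(1)\epsilon^{-1}\ln^3(2Mn/\epsilon)$ multiplications by the matrix and its transpose.

Acceleration for problems like (1) has mostly been sought within the framework of relative smoothness [5, 18]. Hanzely, Richtárik and Xiao [16] observed the rate $1/N^2$ numerically for Poisson likelihoods and $D$-optimal design, without an a priori guarantee of this rate. Dragomir et al. [14] proved that relative smoothness with respect to a general reference function does not allow a Bregman method to beat $1/N$. Some additional structure is therefore needed, and we use the signs of the entries of the Hessian.

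For $D$-optimal design and channel capacity, the known data-independent bounds are of order $\epsilon^{-1}\ln n$ [10, 2]. For D, the study of parallel methods whose complexity does not depend on the size of the entries goes back to Luby and Nisan [19]. The best published iteration count known to us is $\epsilon^{-2}$, up to logarithms [20]. The exponent 1 was known for sequential randomized coordinate methods [1], and for parallel methods at the price of a factor depending on the matrix [8]. Nonnegativity of the data is also used in the accelerated coordinate method for least squares in [13].

The difference between CAE and the usual accelerated method can be seen in a single step.

- With the entropy as prox-function, Nesterov's method [21], in the form of Auslender and Teboulle [4], updates two points $x,z$ and a weight $A$ by

$$y=\frac{Ax+az}{A+a},\qquad z^+=z\exp\{-a\nabla f(y)\},\qquad x^+=\frac{Ax+az^+}{A+a},\qquad A^+=A+a.\tag{3}$$

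  Its analysis compares the curvature of $f$ near $x$ with that of the entropy near $z$. For (1), this comparison fails when some $z_j$ are much larger than $x_j$.

- CAE computes the gradient at

$$y=\frac{Ax+2az}{A+2a}+r.\tag{4}$$

  Looking twice as far ahead produces a negative quadratic term in the error of the step, akin to Hessian-driven damping [3]. Our main observation (Lemma 2.1) is that *for an entrywise nonnegative Hessian this term absorbs all the excess curvature, as long as no coordinate of $z$ more than doubles.* The *cushion* $r\ge0$ enforces the latter condition. It is found in a logarithmic number of oracle calls, and the search decreases $f$ enough to pay for its use.

Section 2 presents the algorithm, its complexity and the lower bounds. Section 3 deals with implementation and dual solutions, and Section 4 with results C and D. We report no numerical experiments and have not tuned the constants. The argument relies on the entrywise order of $\mathbf R^n$, and we make no claim for the spectahedron.

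**Notation.** Inequalities, products, maxima and exponentials of vectors are understood entrywise. We write $\mathbf 1$ for the all-ones vector, $e_j$ for the standard basis vectors, and $|x|=\sum_j|x_j|$. Thus $\Delta_n=\{x\ge0:|x|=1\}$, with barycenter $c=\mathbf 1/n$. For $u\ge0$ and $z>0$, let

$$V(u,z)=\sum_j\big[u_j\ln(u_j/z_j)-u_j+z_j\big]\ge0 .$$

The linearization of $f$ at $y$ is $\ell_y(u)=f(y)+(u-y)^T\nabla f(y)$.

The proofs are collected in the Appendix.

## 2 The basic CAE algorithm

### 2.1 The algorithm

**The purpose.** It is convenient to work on the orthant; the simplex is recovered in Section 2.3. Consider the problem

$$f_*=\inf\{f(x):x\in\mathbf R^n,\ x>0\},\tag{5}$$

where $f$ is given by a First Order oracle returning $f(x)$ and $\nabla f(x)$. Set

$$w(x)=\max[\mathbf 1,\ \mathbf 1-\nabla f(x)].$$

We assume that

(P.1) $f$ is convex, twice continuously differentiable and bounded below on $\{x>0\}$;

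(P.2) all entries of the Hessian $f''(x)$ are nonnegative;

(P.3) $f''(x)x\le\beta w(x)$ for all $x>0$, where $\beta\ge1$ is known.

The basic algorithm deals with $\beta=1$. Larger values appear only in Section 4.2.

By (P.2), increasing a coordinate of $x$ cannot decrease any partial derivative. By (P.3), the partial derivatives change slowly along rays. Together they give the comparison rule

$$0<x\le sy,\ \ s\ge1\quad\Longrightarrow\quad w(y)\le s^\beta w(x),\tag{6}$$

see the Appendix.

**The lifting procedure.** Given $x>0$ and $\rho>0$, the following procedure raises the coordinates whose partial derivatives are too negative. Monotone increases of this kind are familiar from positive linear programming [19, 23]. Here the increments double, and the test is made at $x+2r$ rather than at $x+r$.

> **Lift$(x,\rho)$.** Set $\eta=(1+\rho)^{1/\beta}-1$ and $r=0$. Repeat:
>
> 1. Call the oracle at $x+2r$, and let $I=\{j:w_j(x+2r)>(1+\rho)^2\}$.
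> 2. If $I=\emptyset$, return $r$. Otherwise replace $r_j$ by $2r_j+\eta x_j$ for all $j\in I$.

**The method** works in phases. A phase computes one cushion and uses it for $m$ steps.

> **CAE algorithm** ($\beta=1$)
>
> *Parameters:* an integer $m\ge1$ and a target weight $\widehat A>1$.
>
> *Initialization:* $x=z=c$, $A=1$.
>
> *Phase:* If $A\ge\widehat A$, terminate and return $x$. Otherwise set
> $$\rho=\min\Big[\frac14,\sqrt{\frac m{2A}}\Big],\qquad a=\frac{\rho A}{4m},\qquad r=\mathrm{Lift}(x,\rho),$$
> and replace $x$ by $x+r$. Then, keeping $a$ and $r$ fixed, perform $m$ times the following assignments, in this order:
> $$y\leftarrow\frac{Ax+2az}{A+2a}+r,\qquad z\leftarrow z\exp\{-a\nabla f(y)\},\qquad x\leftarrow\frac{Ax+az}{A+a},\qquad A\leftarrow A+a.$$
> Pass to the next phase.

### 2.2 Convergence analysis

The analysis rests on the following inequality.

**Lemma 2.1** *Let $H$ be a symmetric positive semidefinite matrix with nonnegative entries, let $z>0$, and let $-z\le d\le z$. Then for every $v\in\mathbf R^n$*

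$$d^THd-(z-v)^TH(z-v)\le2\sum_j(Hv)_j\frac{d_j^2}{z_j}.\tag{7}$$

The classical diagonal majorization $d^THd\le\sum_j(Hz)_jd_j^2/z_j$ (see, e.g., [17]) involves $Hz$, which we cannot control. Inequality (7) replaces $Hz$ by $Hv$. For $H=f''(v)$, this is the vector bounded in (P.3).

The next two statements describe a lifting and a step. Both assume (P.1)–(P.3), with any $\beta\ge1$.

**Proposition 2.1** *The procedure* Lift$(x,\rho)$ *terminates after at most*

$$1+\log_2\Big(1+\frac{f(x)-f_*}{\rho\eta\min_jx_j}\Big)\tag{8}$$

*oracle calls. Its output $r\ge0$ satisfies*

$$w(x+2r)\le(1+\rho)^2\mathbf 1,\qquad f(x+r)\le f(x)-\rho|r|.\tag{9}$$

**Proposition 2.2** *Let $x,z>0$, $r\ge0$ and $A,a>0$. Define $y$ by (4), and then $z^+,x^+$ as in (3). Assume that for some $W$*

$$w\Big(\frac{Ax}{A+2a}\Big)\le W\mathbf 1,\qquad 8\beta Wa^2\le A,\qquad z^+\le2z.$$

*Then for every $u\ge0$*

$$(A+a)f(x^+)+V(u,z^+)\le Af(x)+V(u,z)+a\ell_y(u)+a\beta W|r|.\tag{10}$$

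The parameters of CAE are chosen so that the last term in (10), summed over a phase, is covered by the decrease in (9). Let $y_t,a_t$ be the values of $y,a$ at the $t$-th step, with steps counted across all phases.

**Theorem 2.1** *Let $f$ satisfy* (P.1)–(P.3) *with $\beta=1$.*

(i) *At the end of every phase one has $\sum_ta_t=A-1$ and*

$$Af(x)\le f(c)+V(u,c)+\sum_ta_t\ell_{y_t}(u)\qquad\forall u\ge0,\tag{11}$$

*where the sums run over the steps made so far. In particular,*

$$f(x)-f(u)\le\frac{f(c)-f(u)+V(u,c)}{A}\qquad\forall u>0.\tag{12}$$

(ii) *The total number of oracle calls does not exceed*

$$\Big(2+17\ln(8m)+13\sqrt{\widehat A/m}\Big)\Big(m+1+\log_2\big(1+16n\widehat A^2[f(c)-f_*]\big)\Big).\tag{13}$$

### 2.3 Minimization over the simplex and optimality of CAE

Let $\mathcal L_n$ be the family of convex $C^2$ functions $F$ on $\{x\in\mathbf R^n:x>0\}$ which have an entrywise nonnegative Hessian and satisfy $F(sx)=F(x)-\ln s$ for all $s>0$. Write $F_*=\inf\{F(x):x\in\Delta_n,\ x>0\}$.

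**Example 2.1** [Tomography] The objective of (1) belongs to $\mathcal L_n$. The entries of its Hessian are $\sum_ip_iQ_{ij}Q_{ik}/(Qx)_i^2\ge0$.

**Example 2.2** [$D$-optimal design] Let $S_1,\dots,S_n$ be positive semidefinite $d\times d$ matrices with a positive definite sum, and let $S(x)=\sum_jx_jS_j$. Then $F(x)=-d^{-1}\ln\det S(x)$ belongs to $\mathcal L_n$. The entries of its Hessian are $d^{-1}\mathrm{Tr}(S(x)^{-1}S_jS(x)^{-1}S_k)\ge0$.

To minimize $F\in\mathcal L_n$ over $\Delta_n$, we apply CAE to $f(x)=|x|+F(x)$ and normalize the result. Along the way we accumulate the quantities

$$\mu_t=\frac{a_t}{A-1},\qquad G=\max_j\Big[-\sum_t\mu_t\nabla F(y_t)\Big]_j,\qquad \underline F=\sum_t\mu_tF(y_t)+1-G.\tag{14}$$

**Theorem 2.2** *Let $F\in\mathcal L_n$, $n\ge3$ and $0<\epsilon\le1$. Apply CAE to $f(x)=|x|+F(x)$ with $m=\lceil\ln(n/\epsilon)\rceil$ and $\widehat A=1+2\epsilon^{-1}\ln n$. The method terminates after at most $O(1)\mathcal N(n,\epsilon)$ oracle calls, and $\hat x=x/|x|\in\Delta_n$ satisfies*

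$$\underline F\le F_*\le F(\hat x)\le\underline F+\epsilon.\tag{15}$$

We turn to lower bounds. A method with $N$ oracle calls generates search points $x^1,\dots,x^N>0$ and an output $x^{N+1}\in\Delta_n$. Call the method *label-free* if $x^1$ is proportional to $\mathbf 1$ and, for every $t\le N$, two coordinates which coincide in each of the vectors $x^s,\nabla F(x^s)$, $s\le t$, also coincide in $x^{t+1}$. CAE is label-free. So are EM and Mirror Descent with the ball or simplex setup of [7], when started at $c$.

**Theorem 2.3** *Let $N\ge1$.*

(i) *If $n\ge4(N+1)$, then for every deterministic method with $N$ calls to the First Order oracle there is $F\in\mathcal L_n$ such that*

$$F(x^{N+1})-F_*\ge\frac{O(1)}{N^2\ln(N+1)}.$$

(ii) *There is an instance of (1) with $M=n=8N$ on which every label-free method with $N$ oracle calls has $F(x^{N+1})-F_*\ge1/(128N^2)$.*

Part (i) adapts the scheme of Guzmán and Nemirovski [15], and part (ii) is a tomographic counterpart of Nesterov's tridiagonal example [21]. Theorem 2.2 and part (i) give the following conclusion.

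> *When $n$ is at least of order $\epsilon^{-1/2}$, the deterministic information-based complexity of $\mathcal L_n$ is $\epsilon^{-1/2}$, up to factors logarithmic in $n/\epsilon$. It is attained by a method which stores a fixed number of vectors.*

For the subfamily (1), we do not claim optimality among methods which are not label-free.

## 3 Implementation issues

**The cost of an iteration.** CAE solves no auxiliary optimization problems and uses no line search. Apart from the oracle call, a step or a round of lifting takes $O(n)$ operations, with elementary functions counted as single operations. For (1), an oracle call costs one multiplication by $Q$, one by $Q^T$ and $O(M)$ further operations, as does an iteration of EM. The values of $F$ are needed only for the certificate $\underline F$.

**Dual solutions.** The weights in (14) also yield solutions to the dual problems.

**Proposition 3.1** *In the setting of Theorem 2.2, the following holds.*

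(i) *For problem (1), the vector $\lambda$ with entries $\lambda_i=G^{-1}\sum_t\mu_tp_i/(Qy_t)_i$ is feasible and $\epsilon$-optimal for the proportionally fair allocation problem*

$$\max_{\lambda>0}\Big\{\sum_ip_i\ln\lambda_i:\ Q^T\lambda\le\mathbf 1\Big\}.$$

(ii) *In Example 2.2 with $S_j=b_jb_j^T$, let $E=(dG)^{-1}\sum_t\mu_tS(y_t)^{-1}$. The ellipsoid $\{\xi:\xi^TE\xi\le1\}$ contains all $b_j$. Its volume is at most $\exp\{d\epsilon/2\}$ times that of any ellipsoid centered at the origin and containing all $b_j$.*

For the problem in (i) with equal weights, the accelerated method of [12] has, in our normalization, an iteration bound of order $\epsilon^{-1}$ up to logarithms.

## 4 Extensions

Theorem 2.1 does not require logarithmic homogeneity, and Propositions 2.1 and 2.2 allow any $\beta\ge1$. We give one application of each remark.

### 4.1 Capacity of a channel

Let $Q$ be a nonnegative $M\times n$ matrix with unit column sums and no zero rows, and set

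$$\mathcal I(x)=\sum_{i,j}x_jQ_{ij}\ln\frac{Q_{ij}}{(Qx)_i}.$$

For $x\in\Delta_n$ this is the mutual information between the input and the output of the channel $Q$. The capacity is $C=\max_{\Delta_n}\mathcal I$.

**Proposition 4.1** *Let $n\ge3$ and $0<\epsilon\le1$. Apply CAE to $f(x)=-\mathcal I(x)-|x|$ with $m=\lceil\ln(n/\epsilon)\rceil$ and $\widehat A=4\epsilon^{-1}\ln n$. After at most $O(1)\mathcal N(n,\epsilon)$ oracle calls, it returns $x$ with $\mathcal I(x/|x|)\ge C-\epsilon$.*

### 4.2 Covering and packing linear programs

Let $Q$ be a nonnegative $M\times n$ matrix without zero rows, and consider the dual pair

$$\mathrm{Opt}=\min\{|x|:x\ge0,\ Qx\ge\mathbf 1\}=\max\{|\lambda|:\lambda\ge0,\ Q^T\lambda\le\mathbf 1\}.\tag{16}$$

Programs with other positive costs and right hand sides reduce to (16) by scaling. After multiplying $Q$ by a constant, we may assume that $\min_i\max_jQ_{ij}=1$. Then $x=\mathbf 1$ is feasible and $1\le\mathrm{Opt}\le n$.

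Given $0<\epsilon\le1$, set

$$\nu=\lceil12(1+\ln(Mn))/\epsilon\rceil,\qquad\beta=\nu+1,\qquad J=\lceil\log_2(2n\nu)\rceil,$$

and

$$f(x)=|x|+\frac1{\nu M}\sum_i(Qx)_i^{-\nu},\qquad\lambda_i(x)=\frac1M(Qx)_i^{-\nu-1}.\tag{17}$$

Then $\nabla f(x)=\mathbf 1-Q^T\lambda(x)\le\mathbf 1$. Because of this upper bound, after a lifting with $\rho=1$ we can move all the way to $x+2r$ without increasing $f$. No cushion is then needed.

> **Covering algorithm.** Set $a=1/8$ and $x=\mathbf 1$, and run $J+1$ stages. A stage resets $z=c$, $A=\beta$, and repeats $8\beta$ times:
>
> 1. Replace $x$ by $x+2\,\mathrm{Lift}(x,1)$.
> 2. Perform the four assignments of a CAE step with $r=0$.
>
> Let $\bar\lambda$ be the arithmetic mean of the vectors $\lambda(y)$ over the steps of the last stage. Return
> $$\hat x=\frac{x}{\min_i(Qx)_i},\qquad\hat\lambda=\frac{\bar\lambda}{\max_j(Q^T\bar\lambda)_j}.$$

**Theorem 4.1** *The vectors $\hat x,\hat\lambda$ are feasible in (16), and*

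$$|\hat x|\le(1+\epsilon)\mathrm{Opt},\qquad|\hat\lambda|\ge(1-\epsilon)\mathrm{Opt}.$$

*The algorithm uses at most $O(1)\epsilon^{-1}\ln^3(2Mn/\epsilon)$ multiplications by $Q$ and $Q^T$, with $O(M+n)$ additional operations per multiplication.*

## 5 Appendix: Proofs

### 5.1 Proof of (6) and of Lemma 2.1

*Relation (6).* By (P.2), $\nabla f$ is entrywise nondecreasing and $w$ is entrywise nonincreasing. Hence $w(sy)\le w(x)$.

Let $v(t)=\exp\{t\}y$. The function $t\mapsto\ln w_j(v(t))$ is locally Lipschitz. Almost everywhere its derivative is either $0$ or $-[f''(v)v]_j/w_j(v)$, and so it is at least $-\beta$ by (P.3). Integration over $[0,\ln s]$ gives $w(sy)\ge s^{-\beta}w(y)$, and (6) follows.

*Lemma 2.1.* Write $d_j=\gamma_jz_j$, and let $h_j=\gamma_j^2z_j=d_j^2/z_j$. Then $0\le h\le z$. Since $H_{jk}\ge0$ and $\gamma_j\gamma_k\le(\gamma_j^2+\gamma_k^2)/2$, we have

$$d^THd\le h^THz,\qquad h^THh\le h^THz.$$

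Since $H$ is positive semidefinite,

$$\begin{aligned}0\le(z-v-h)^TH(z-v-h)&=(z-v)^TH(z-v)-2h^THz+2h^THv+h^THh\\&\le(z-v)^TH(z-v)-d^THd+2h^THv.\end{aligned}$$

This is (7). □

### 5.2 Proof of Proposition 2.1

Consider an update $r\mapsto r'$ with index set $I$. Every point $v$ of the segment $[x+r,x+r']$ satisfies

$$v\le x+2r+\eta x\le(1+\eta)(x+2r).$$

By (6), $w(x+2r)\le(1+\rho)w(v)$. For $j\in I$ this gives $w_j(v)>1+\rho$, that is, $\partial_jf(v)<-\rho$. The vector $r'-r$ is nonnegative and supported on $I$, so

$$f(x+r')\le f(x+r)-\rho|r'-r|.$$

Thus the second inequality in (9) holds after every update. The first is the termination rule.

As $r$ grows, $w(x+2r)$ does not increase, so the successive sets $I$ are nested. After $K$ updates, some index $j$ has therefore taken part in all of them, and $r_j=(2^K-1)\eta x_j$. On the other hand, $\rho r_j\le\rho|r|\le f(x)-f_*$. This bounds $K$. The number of oracle calls is $K+1$, which gives (8). □

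### 5.3 Proof of Proposition 2.2

Let $b=Ax/(A+2a)$ and $\bar y=y-r$. By (6) and (P.3),

$$f''(v)v\le\beta W\mathbf 1\qquad\forall v\ge b.\tag{18}$$

We shall also use that, along a smooth path $v=v(s)$,

$$\frac{d}{ds}\ell_v(z^+)=(v')^Tf''(v)(z^+-v).\tag{19}$$

*Step 1: linearization at $x^+$.* We have $f(x)\ge\ell_{x^+}(x)$ and $A\ell_{x^+}(x)+a\ell_{x^+}(z^+)=(A+a)f(x^+)$. Hence

$$(A+a)f(x^+)-Af(x)\le a\ell_{x^+}(z^+).\tag{20}$$

*Step 2: from $x^+$ to $\bar y$.* For $0\le s\le1$, set

$$B(s)=A+2a-as,\qquad v(s)=\frac{Ax+2a(1-s)z+asz^+}{B(s)}.$$

Then $v(0)=\bar y$, $v(1)=x^+$ and $v(s)\ge b$. With $d=z^+-z$,

$$v'=\frac aB(z^+-2z+v)=\frac aB\big[d-(z-v)\big],\qquad z^+-v=d+(z-v).$$

Since $0<z^+\le2z$, we have $-z\le d\le z$. Let $H=f''(v)$. Relations (19), (7) and (18) give

$$\frac d{ds}\ell_v(z^+)=\frac aB\big[d^THd-(z-v)^TH(z-v)\big]\le\frac{2a\beta W}{A}\sum_j\frac{d_j^2}{z_j}.$$

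The function $t\ln t-t+1$ vanishes together with its derivative at $t=1$, and its second derivative is at least $1/2$ on $(0,2]$. Therefore $\sum_jd_j^2/z_j\le4V(z^+,z)$. Integrating and using $8\beta Wa^2\le A$, we get

$$a\ell_{x^+}(z^+)\le a\ell_{\bar y}(z^+)+V(z^+,z).\tag{21}$$

*Step 3: from $\bar y$ to $y$.* Now take $v(s)=\bar y+sr\ge b$. By (19), (P.2) and (18),

$$\frac d{ds}\ell_v(z^+)=r^Tf''(v)(z^+-v)\ge-r^Tf''(v)v\ge-\beta W|r|.$$

Hence

$$\ell_{\bar y}(z^+)\le\ell_y(z^+)+\beta W|r|.\tag{22}$$

*Step 4: the entropy step.* By the definitions of $V$ and $z^+$,

$$V(u,z)-V(u,z^+)-V(z^+,z)=\sum_j(u_j-z_j^+)\ln(z_j^+/z_j)=a\ell_y(z^+)-a\ell_y(u).$$

Combining this identity with (20)–(22) yields (10). □

### 5.4 Proof of Theorem 2.1

(i): The vector $Ax$ never decreases during the run. Fix a phase, and let $A_0,x_0$ be the values of $A,x$ just after $x$ has been replaced by $x+r$. Then $r\le x_0$, and $w(x_0+r)\le(1+\rho)^2\mathbf 1$ by (9).

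At each step of the phase, $A+2a\le A_0+(m+1)a\le(1+\rho)A_0$. Therefore $b=Ax/(A+2a)\ge x_0/(1+\rho)$, whence

$$x_0+r\le2(1+\rho)b,\qquad x_0+r\le(1+\rho)(b+r)\le(1+\rho)y.$$

By (6) and $\rho\le1/4$,

$$w(b)\le2(1+\rho)^3\mathbf 1\le4\cdot\mathbf 1,\qquad w(y)\le(1+\rho)^3\mathbf 1\le(1+4\rho)\mathbf 1.$$

The second relation gives $-a\,\partial_jf(y)\le4a\rho=\rho^2A_0/m\le1/2<\ln2$ for all $j$, so $z^+\le2z$. Further, $32a^2=2\rho^2A_0^2/m^2\le A_0\le A$. Thus Proposition 2.2 applies at each step with $W=4$.

The last terms in (10) sum over the phase to $4ma|r|=\rho A_0|r|$. By (9), the lifting at the start of the phase decreased $Af(x)$ by at least this amount. Over the whole phase, the quantity $Af(x)+V(u,z)$ therefore increases by at most the sum of $a_t\ell_{y_t}(u)$ over its steps.

Summing over phases and dropping $V(u,z)\ge0$ gives (11). Relation (12) follows from $\ell_{y_t}(u)\le f(u)$ and $\sum_ta_t=A-1$.

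(ii): A phase multiplies $A$ by $1+\rho/4$. While $A<8m$, this factor is $17/16$, so there are at most $1+17\ln(8m)$ such phases. A phase starting with $A\ge8m$ has $\rho=\sqrt{m/(2A)}$ and increases $\sqrt A$ by

$$\sqrt A\big(\sqrt{1+\rho/4}-1\big)\ge\frac{\rho\sqrt A}9\ge\frac{\sqrt m}{13}.$$

There are at most $1+13\sqrt{\widehat A/m}$ phases of this kind.

At the start of a phase we have $A<\widehat A$, $\min_jx_j\ge1/(nA)$ and $\rho\eta=\rho^2\ge1/(16A)$. We also have $f(x)\le f(c)$, by (12) with $u=c$. By (8), the number of oracle calls in the phase is at most the second factor in (13). □

### 5.5 Proof of Theorem 2.2

Differentiating $F(sx)=F(x)-\ln s$ gives

$$x^T\nabla F(x)=-1,\qquad F''(x)x=-\nabla F(x).$$

The second identity shows that $\nabla F\le0$, and that $f''(x)x=\mathbf 1-\nabla f(x)\le w(x)$. For a positive $u\in\Delta_n$ we have $u\le nc$, and so

$$F(u)\ge F(nc)=F(c)-\ln n.\tag{23}$$

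Moreover, for every $x>0$,

$$f(x)=|x|-\ln|x|+F(x/|x|)\ge1+F(x/|x|).\tag{24}$$

Thus $f$ satisfies (P.1)–(P.3) with $\beta=1$, and $f(c)-f_*\le\ln n$.

For $u\in\Delta_n$ we have $\ell_y(u)=2+F(y)+u^T\nabla F(y)$. Hence the minimum of $\sum_t\mu_t\ell_{y_t}$ over $\Delta_n$ equals $1+\underline F$, and it is attained at a vertex $e_j$. Since $\ell_{y_t}\le f=1+F$ at the positive points of $\Delta_n$, we get $\underline F\le F_*$.

Now apply (11) with $u=e_j$, for which $V(e_j,c)=\ln n$. By (24) and (23),

$$A\big(1+F(\hat x)\big)\le1+F(\hat x)+2\ln n+(A-1)(1+\underline F).$$

Therefore $F(\hat x)-\underline F\le2\ln n/(A-1)\le\epsilon$, which proves (15).

Finally, $\widehat A/m\le O(1)/\epsilon$ and $m\le2(1+\ln(1/\epsilon))\ln n$. The first factor in (13) is thus at most $O(1)(\epsilon^{-1/2}+\ln\ln n)$. The second is at most $O(1)\ln(n/\epsilon)$. □

### 5.6 Proof of Theorem 2.3

(i): Let $T$ be a power of two with $N+1\le T<2(N+1)$, so that $2T\le n$. Set

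$$\nu=2+\lceil\ln T\rceil,\qquad\gamma=\frac1{8T^{3/2}},\qquad\kappa=\frac{\gamma}{500\nu}.$$

*A cube in an image of the simplex.* Let $U$ be a $T\times T$ Hadamard matrix, and let $P=[U,-U,0]\in\mathbf R^{T\times n}$. Then $\|Ph\|_\infty\le|h|$ for all $h$. If $\|\xi\|_\infty\le T^{-1/2}$, then $d=U^T\xi/T$ satisfies $Ud=\xi$ and $|d|\le\sqrt T\|d\|_2=\|\xi\|_2\le1$. Write $d$ as the difference of two nonnegative vectors of total mass 1. This shows that $\xi\in P\Delta_n$.

*A smooth maximum.* For $\xi\in\mathbf R^T$, let $\psi(\xi)$ be the unique root $t$ of

$$\sum_i\theta_i^\nu=1,\qquad\theta_i=\max[0,\ 1+(\xi_i-t)/\gamma].$$

Then $\max_i\xi_i\le\psi(\xi)\le\max_i\xi_i+\gamma$. A coordinate lying more than $\gamma$ below the maximum has $\theta_i=0$ in a neighbourhood of $\xi$, and does not affect $\psi$ there. Since $\nu\ge3$, the Implicit Function Theorem shows that $\psi$ is $C^2$, with

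$$D\psi[h]=\frac{\sum_i\theta_i^{\nu-1}h_i}{\sum_i\theta_i^{\nu-1}},\qquad D^2\psi[h,h]=\frac{\nu-1}{\gamma}\cdot\frac{\sum_i\theta_i^{\nu-2}(h_i-D\psi[h])^2}{\sum_i\theta_i^{\nu-1}}.$$

We have $\sum_i\theta_i^{\nu-1}\ge1$ and, by Hölder's inequality, $\sum_i\theta_i^{\nu-2}\le T^{2/\nu}\le\exp\{2\}$. Hence $\psi$ is convex, $|D\psi[h]|\le\|h\|_\infty$, and $D^2\psi[h,h]\le30\nu\gamma^{-1}\|h\|_\infty^2$.

*The family of objectives.* Given a permutation $\pi$ of $\{1,\dots,T\}$ and signs $\sigma_i=\pm1$, set

$$\phi(x)=\psi\Big(\big(\sigma_i(Px)_{\pi(i)}-2\gamma i\big)_{i=1}^T\Big),\qquad\Phi(x)=|x|\big(1-\kappa\phi(x/|x|)\big),\qquad F=-\ln\Phi.$$

On $\Delta_n$ we have $|\phi|\le2$. On the orthant, $\Phi$ is positive and homogeneous of degree 1. It is also concave, being the perspective of a concave function. Thus $F$ is convex and $F(sx)=F(x)-\ln s$.

Let $\hat x=x/|x|$. Since $|e_j-\hat x|\le2$,

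$$\partial_j\Phi=1-\kappa\phi(\hat x)-\kappa D\phi(\hat x)[e_j-\hat x]\ge1-4\kappa,$$

$$|\Phi\,\partial_j\partial_k\Phi|=(1-\kappa\phi(\hat x))\,\kappa\,\big|D^2\phi(\hat x)[e_j-\hat x,e_k-\hat x]\big|\le(1+2\kappa)\frac{120\nu\kappa}{\gamma}\le\frac14.$$

It follows that $\partial_j\partial_kF=\Phi^{-2}(\partial_j\Phi\,\partial_k\Phi-\Phi\,\partial_j\partial_k\Phi)\ge0$. So $F\in\mathcal L_n$, and $F$ extends continuously to $\Delta_n$.

*The resisting oracle.* For $t=1,\dots,N+1$, let $\hat x^t=x^t/|x^t|$. Choose as $\pi(t)$ an index $i$, not used before, with the largest $|(P\hat x^t)_i|$. Choose $\sigma_t$ so that $\sigma_t(P\hat x^t)_{\pi(t)}\ge0$.

At $\hat x^t$, every argument of $\psi$ with number $i>t$ lies at least $2\gamma$ below argument $t$, whatever choices are made later. Thus $F(x^t)$ and $\nabla F(x^t)$ are determined by the first $t$ choices, and the construction is consistent. Complete $\pi$ and $\sigma$ arbitrarily.

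At the output, $\phi(x^{N+1})\ge-2\gamma T=-T^{-1/2}/4$. There is $u\in\Delta_n$ with $\sigma_i(Pu)_{\pi(i)}=-T^{-1/2}$ for all $i$, and then $\phi(u)\le-T^{-1/2}$. Consequently,

$$F(x^{N+1})-F_*\ge\frac{\kappa\,(\phi(x^{N+1})-\phi(u))}{1+2\kappa}\ge\frac{\kappa}{2\sqrt T}=\frac1{8000\,\nu T^2}.$$

This proves (i).

(ii): Let $n=8N$, and index the coordinates by the cycle $\mathbf Z/n\mathbf Z$. Set

$$\xi_j=1-\frac{4\,\mathrm{dist}(j,0)}n,\qquad x_j^*=\frac{1+(-1)^j\xi_j}n,\qquad(Qx)_i=\frac{x_i+x_{i+1}}2,\qquad p=Qx^*.$$

Since $\xi_{j+n/2}=-\xi_j$ and $n/2$ is even, $x^*\in\Delta_n$. We have $p_i=1/n\pm2/n^2$, and for $j\notin\{0,n/2\}$ the signs in $p_{j-1}$ and $p_j$ are opposite. Also,

$$\partial_jF(x)=-\frac{p_{j-1}}{x_{j-1}+x_j}-\frac{p_j}{x_j+x_{j+1}}.$$

Thus, if $j\notin\{0,n/2\}$ and $x_{j-1}=x_j=x_{j+1}$, then $\partial_jF(x)=-1/(nx_j)$.

Let $I_t$ be the set of indices at distance at least $t$ from $\{0,n/2\}$. The vector $x^1$ is constant on $I_0$. If each of $x^1,\dots,x^t$ is constant on $I_{t-1}$, then each of the corresponding gradients is constant on $I_t$. For a label-free method, $x^{t+1}$ is then constant on $I_t$. By induction, the output $x=x^{N+1}$ is constant on $I_N$.

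The set $I_N$ consists of two arcs with $2N$ edges $(i,i+1)$ each. On these edges $(Qx)_i$ is constant, while $p_i$ alternates between $1/n+2/n^2$ and $1/n-2/n^2$. Each of the $2N$ disjoint pairs of consecutive edges contributes at least $4/n^2$ to $|p-Qx|$, so $|p-Qx|\ge1/n$. Both $p$ and $Qx$ are probability vectors, and Pinsker's inequality gives

$$F(x)-F(x^*)=\sum_ip_i\ln\frac{p_i}{(Qx)_i}\ge\frac12|p-Qx|^2\ge\frac1{128N^2}.\qquad\Box$$

### 5.7 Proof of Proposition 3.1

By (15) and $\ln G\le G-1$,

$$\sum_t\mu_tF(y_t)-\ln G\ge\underline F\ge F(\hat x)-\epsilon.\tag{25}$$

(i): We have $Q^T\lambda=-G^{-1}\sum_t\mu_t\nabla F(y_t)\le\mathbf 1$. By concavity of the logarithm, $\sum_ip_i\ln(\lambda_i/p_i)$ is at least the left hand side of (25). For every feasible $\lambda'$, Jensen's inequality gives

$$\sum_ip_i\ln(\lambda'_i/p_i)-F(\hat x)\le\ln\big((\lambda')^TQ\hat x\big)\le0.$$

Hence $\lambda$ is $\epsilon$-optimal.

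(ii): Since $-\partial_jF(y)=d^{-1}b_j^TS(y)^{-1}b_j$, we have $b_j^TEb_j\le1$ for all $j$. By concavity of $\ln\det$, the quantity $d^{-1}\ln\det(dE)$ is at least the left hand side of (25).

If $E'$ is positive definite and $b_j^TE'b_j\le1$ for all $j$, then $\mathrm{Tr}(E'S(\hat x))\le1$. The arithmetic-geometric mean inequality gives $d^{-1}\ln\det(dE')\le F(\hat x)$. Thus $\det E'\le\exp\{d\epsilon\}\det E$, which is the claim on volumes. □

### 5.8 Proof of Proposition 4.1

We have $f''(x)=Q^T\mathrm{Diag}(Qx)^{-1}Q$. This matrix is positive semidefinite and entrywise nonnegative, and $f''(x)x=Q^T\mathbf 1=\mathbf 1\le w(x)$. For $\hat x\in\Delta_n$ and $s>0$,

$$f(s\hat x)=s\ln s-s\mathcal I(\hat x)-s\ge-\exp\{\mathcal I(\hat x)\},$$

with equality at $s=\exp\{\mathcal I(\hat x)\}$. So (P.1)–(P.3) hold with $\beta=1$, and $f_*=-R$, where $R=\exp\{C\}\le n$.

The function $f$ is continuous on the closed orthant and attains the value $f_*$ at some $u\ge0$ with $|u|=R$. By continuity, (12) applies to this $u$. Since $f(c)\le-1$ and $V(u,c)\le R\ln(nR)-R+1$, we get

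$$f(x)+R\le\frac{R\ln(nR)}{\widehat A}\le\frac{\epsilon R}2.$$

Therefore $\exp\{\mathcal I(x/|x|)\}\ge-f(x)\ge(1-\epsilon/2)R$, and $\mathcal I(x/|x|)\ge C-\epsilon$. Since $f(c)-f_*\le n$, the bound (13) is estimated as in Section 5.5. □

### 5.9 Proof of Theorem 4.1

Both outputs are feasible by construction. Set $\kappa=2(1+\ln(Mn))/\nu$, so that $\kappa\le\epsilon/6$.

*Properties of $f$.* The function $f$ is positive, and $f''(x)=\beta Q^T\mathrm{Diag}\big(\lambda_i(x)/(Qx)_i\big)Q$. Hence $f''(x)x=\beta(\mathbf 1-\nabla f(x))$, and (P.1)–(P.3) hold.

The arithmetic-geometric mean inequality gives $(\nu+1)t^{-\nu}\le\nu t^{-\nu-1}+1$ for $t>0$. Therefore, for $u\ge0$,

$$\ell_y(u)=|u|+\frac{\nu+1}{\nu M}\sum_i(Qy)_i^{-\nu}-\lambda(y)^TQu\le|u|+|\lambda(y)|-\lambda(y)^TQu+\frac1\nu.\tag{26}$$

For $x>0$, let $t=\min_i(Qx)_i$ and $s=|x|/t\ge\mathrm{Opt}$. The same mean inequality gives

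$$f(x)\ge st+\frac{t^{-\nu}}{\nu M}\ge\Big(\frac{s^\nu}M\Big)^{1/(\nu+1)}\ge\mathrm{Opt}\,(Mn)^{-1/(\nu+1)}\ge(1-\kappa/2)\mathrm{Opt}.\tag{27}$$

*One stage.* By (9) with $\rho=1$ and by $\nabla f\le\mathbf 1$,

$$f(x+2r)\le f(x+r)+|r|\le f(x).$$

So a lifting does not increase $f$, and after it $w(x)\le4\cdot\mathbf 1$.

Since $A\ge\beta$ and $a=1/8$, relation (6) shows that at $b=Ax/(A+2a)$ all entries of $w$ are at most $4(1+1/(4\beta))^\beta<6$. As $y\ge b$, we get $-a\,\partial_jf(y)\le5/8<\ln2$, and so $z^+\le2z$. Also, $8\beta\cdot6a^2=3\beta/4\le A$. Proposition 2.2 thus applies with $W=6$ and $r=0$.

If the stage starts at $x^{\rm in}$, then after each of its steps

$$Af(x)\le\beta f(x^{\rm in})+V(u,c)+a\sum_t\ell_{y_t}(u)\qquad\forall u\ge0,\tag{28}$$

where the sum runs over the steps of the stage made so far. At the end of the stage, $A=2\beta$.

*The primal solution.* If $u\ge0$ and $|u|=\mathrm{Opt}$, then $V(u,c)\le2\,\mathrm{Opt}\ln n$. Take for $u$ an optimal solution of the covering problem. By (26), $\ell_y(u)\le\mathrm{Opt}+1/\nu$. By (28), the last point $x^{\rm out}$ of a stage satisfies

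$$f(x^{\rm out})\le\tfrac12f(x^{\rm in})+\tfrac12\Theta,\qquad\Theta=\Big(1+\frac{1+2\ln n}\nu\Big)\mathrm{Opt}\le2n.$$

Since $f(\mathbf 1)\le2n$, after $k$ stages we have $f(x)\le\Theta+2^{1-k}n$. For $k\ge J$, this is at most $\Theta+1/\nu\le(1+\kappa)\mathrm{Opt}$. At the final point $x$, the first two inequalities in (27) give

$$|\hat x|=s\le f(x)\big(Mf(x)\big)^{1/\nu}\le(1+\kappa)(2Mn)^{1/\nu}\mathrm{Opt}\le\exp\{3\kappa/2\}\mathrm{Opt}\le(1+\epsilon)\mathrm{Opt}.$$

*The dual solution.* In the last stage, $f(x^{\rm in})\le(1+\kappa)\mathrm{Opt}$, and $f(x^{\rm out})\ge(1-\kappa/2)\mathrm{Opt}$ by (27). Let $u=0$, or $u\ge0$ with $|u|=\mathrm{Opt}$. In both cases $V(u,c)/\beta+1/\nu\le\kappa\,\mathrm{Opt}$. Dividing (28) by $\beta$ and using (26), we obtain

$$|u|+|\bar\lambda|-\bar\lambda^TQu\ge(1-3\kappa)\mathrm{Opt}.\tag{29}$$

Let $\Gamma=\max_j(Q^T\bar\lambda)_j$. With $u=0$, (29) gives $|\bar\lambda|\ge\mathrm{Opt}/2$. Weak duality gives $|\bar\lambda|\le\Gamma\,\mathrm{Opt}$, so $\Gamma\ge1/2$. With $u=\mathrm{Opt}\,e_j$ for a maximizing index $j$, (29) gives $|\bar\lambda|\ge(\Gamma-3\kappa)\mathrm{Opt}$. Hence

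$$|\hat\lambda|=|\bar\lambda|/\Gamma\ge(1-6\kappa)\mathrm{Opt}\ge(1-\epsilon)\mathrm{Opt}.$$

*The number of multiplications.* Within a stage, $Ax$ does not decrease and $A$ at most doubles. Thus $x\ge2^{-J-1}\mathbf 1$ throughout the run. By (28) with an optimal $u$, we always have $f(x)\le f(x^{\rm in})+\Theta\le6n$. Further, $\eta=2^{1/\beta}-1\ge(\ln2)/\beta$.

By (8), each lifting takes at most $O(1)\ln(n\nu)$ oracle calls. There are $8\beta(J+1)$ steps, so the total number of calls is at most

$$O(1)\,\nu\ln^2(n\nu)\le O(1)\,\epsilon^{-1}\ln^3(2Mn/\epsilon).$$

Each call requires one multiplication by $Q$, one by $Q^T$ and $O(M+n)$ further operations. □
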